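\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tv}[1]{\norm{#1}_{\mathrm{TV}}}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
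\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}

\title{Matching bounds on the acceleration of Markov chain Monte Carlo by diminishing adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast adaptive Markov chain Monte Carlo can converge when its tuning parameter may change by at most $G(t)$ at iteration $t$. We answer this when the parameter is the step size of a general reversible chain and $G$ decays at most polynomially. Up to constants, the smallest total variation error is the average amount by which the non-adaptive error exceeds the level $tG(t)$. In particular, adaptation at rate $1/t$ is as good as unrestricted adaptation, and the optimal error is the stationary probability of the points whose mixing time exceeds $t$. For an independence sampler this gives geometric convergence from a family in which no fixed kernel beats $\exp(-c\sqrt t)$, and $1/t$ is the threshold for this effect. For adaptive random-walk Metropolis on a Weibull-type target, we find the exact constant in the exponent of the optimal rate and show that no fixed covariance attains it.
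\end{abstract}

\section{Introduction}

Let $\pi$ be a target distribution on a Polish space $\X$, and let $(\P_\gamma)_{\gamma\in\Y}$ be Markov kernels that preserve it. In adaptive Markov chain Monte Carlo (MCMC) \cite{haario,rr}, an adaptation plan looks at the past to select a parameter $\Gamma_t$, and $X_t$ is then drawn from $\P_{\Gamma_t}(X_{t-1},\cdot)$. The usual purpose is to find a good parameter, so the best fixed kernel is the usual standard of comparison.

Brown and Rosenthal \cite{br} prove two kinds of bounds on the distance between the law of $X_t$ and $\pi$. Their lower bounds hold for all plans at once. Their upper bounds hold under \emph{quantitative diminishing adaptation}, meaning that the kernel changes by at most $G(t)$ at iteration $t$, and are proved by freezing the parameter. The function $G$ is absent from the lower bounds and is only a cost in the upper bounds. We ask whether it is also a resource. \emph{What is the smallest error among the plans that obey a given $G$? Can it be of smaller order than the error of every fixed kernel?}

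Our main result answers this for a family in which there is nothing to learn. One iteration runs a reversible chain in continuous time for a duration $\gamma\le1$, so $\gamma=1$ is the best fixed choice. Let $\delta_t(x)$ be the total variation error of that choice at time $t$ from the point $x$. Under mild conditions on the initial law, and for $G(t)\le1/t$ decaying at most polynomially, Theorem~\ref{thm:main} shows that the smallest error is
\[
\int_\X\Big(\delta_t(x)-\tfrac14\,tG(t)\Big)_+\,\pi(dx),
\]
up to constant factors in the error and in the time index of $\delta_t$. Adaptation at rate $G$ thus removes the errors below the level $tG(t)$ and no others. Unrestricted adaptation does no better than $G(t)=1/t$, and it can converge geometrically if and only if the mixing time from $x$ has an exponential moment under $\pi$. This is strictly weaker than geometric ergodicity. Within this family, it answers the question raised at the end of \cite{br} about which adaptation yields geometric rates. We also treat the random-walk Metropolis example of \cite{br}, with no floor on the covariance, and compute the exact constant in the exponent of the optimal rate.

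Earlier quantitative results for adaptive MCMC mostly bound the harm done by changing the kernel \cite{aa,af,aw,lv,hr}. The lower bounds of \cite{br} extend a Lyapunov method of Hairer \cite{hairer}; see \cite{bm} for Markov processes. These methods use only a growth condition on the kernels, so they cannot distinguish one $G$ from another. Our lower bound uses time reversal instead.

The ideas closest to our upper bounds come from stopping rules. Aldous \cite{aldous} and Lov\'asz and Winkler \cite{lw} relate the mixing time of a finite chain to rules that stop it exactly at $\pi$. Our results have a consequence of that kind for uniformly ergodic chains, which we do not claim as new. Small relative errors are also corrected to exact samples in \cite{glmp}. One step of Lemma~\ref{lem:one} is a form of the filling scheme \cite{bc}, and Theorem~\ref{thm:sharp} is an explicit discrete version of Root's embedding \cite{root,goz}. For independent proposals, greedy and approximate rejection sampling \cite{hjmr,bp,fw} already tie the attainable error to the tail of the importance weight. What appears to be new is the two-sided rate for general reversible chains, its dependence on $G$, and the constant for random-walk Metropolis.

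Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} constructs the plans and matches the bounds. Sections~\ref{sec:imh} and~\ref{sec:rwm} treat the independence sampler and random-walk Metropolis, and Section~\ref{sec:final} discusses limitations.

\section{Preliminaries}
\label{sec:prelim}

We write $\tv{\mu-\nu}=\sup_B|\mu(B)-\nu(B)|$ and $\pi(f)=\int f\,d\pi$. Densities and the norms $\norm{\cdot}_1,\norm{\cdot}_2$ are taken with respect to $\pi$, and $\norm{\cdot}_\infty$ is the supremum norm. The notation $f\asymp g$ means that $f/g$ eventually lies between two positive constants.

Let $P$ be a Markov kernel that is reversible with respect to $\pi$. Except in Theorem~\ref{thm:sharp} and Section~\ref{sec:rwm}, the Markov family is
\begin{equation}
\P_\gamma=e^{\gamma(P-I)},\qquad\gamma\in\Y=[0,1].
\label{eq:family}
\end{equation}
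One iteration makes a Poisson number of $P$-steps with mean $\gamma$, and we call $\gamma$ the step size. The formula defines $\P_s$ for every $s\ge0$. This is the semigroup of a jump process $(Z_s)_{s\ge0}$. By reversibility, if $\nu$ has density $u$ then $\nu\P_s$ has density $\P_su$.

As in \cite{br}, an adaptation plan $\Q$ specifies the conditional law of $\Gamma_t$ given $(\Gamma_k,X_k)_{k<t}$ for each $t\ge1$, and $\S$ is the set of all plans. We start from $\Gamma_0=1$ and $X_0\sim\mu$, and write $\A^{(t)}_\Q(\mu)$ for the law of $X_t$.

\begin{definition}
A plan belongs to $\S_G$ if, almost surely, $|\Gamma_{t+1}-\Gamma_t|\le G(t)$ for all $t\ge1$. The optimal errors are
\[
D(t)=\inf_{\Q\in\S}\tv{\A^{(t)}_\Q(\mu)-\pi},\qquad
D_G(t)=\inf_{\Q\in\S_G}\tv{\A^{(t)}_\Q(\mu)-\pi}.
\]
\end{definition}

Coupling the Poisson variables gives $\tv{\P_\gamma(x,\cdot)-\P_{\gamma'}(x,\cdot)}\le|\gamma-\gamma'|$. Plans in $\S_G$ therefore satisfy the quantitative diminishing adaptation condition of \cite{br}. That condition also permits an exceptional event. We omit it because its probability could exceed the errors studied here.

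The rates will be expressed through the non-adaptive chain. Define
\[
\delta_s(x)=\tv{\P_s(x,\cdot)-\pi},\qquad
\Psi_\eta(s)=\int_\X(\delta_s-\eta)_+\,d\pi,
\]
and $\tmix(x)=\inf\{s:\delta_s(x)\le1/4\}$. The function $\Psi_\eta(s)$ is non-increasing in both $\eta$ and $s$. We often use that $|\P_sf-\pi(f)|\le(\sup f-\inf f)\,\delta_s$.

\begin{assumption}
\label{ass:start}
There are a Borel set $C$ and a constant $M\ge1$ such that $\mu$ has a density $u_0\le M\one_C$, and $\rho(s)=\sup_{x\in C}\delta_s(x)$ tends to $0$.
\end{assumption}

In applications $C$ is a compact set or a sublevel set of a drift function. An ergodic chain started at a point of positive $\pi$-mass is also covered. Let $\tau=\inf\{s\ge0:Z_s\in C\}$. The strong Markov property gives
\begin{equation}
\delta_{2s}(y)\le\Prob_y(\tau>s)+\rho(s).
\label{eq:hit}
\end{equation}

\section{Lower bounds under diminishing adaptation}
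\label{sec:lower}

A plan that adapts slowly has nearly determined its total running time long before iteration $t$. The next theorem turns this into a lower bound.

\begin{theorem}
\label{thm:lower}
Let Assumption~\ref{ass:start} hold. For all integers $1\le r\le t$, all real $T\ge t$ and all $\Q\in\S_G$,
\[
\tv{\A^{(t)}_\Q(\mu)-\pi}\ge\Psi_\eta(4T),\qquad
\eta=\frac{2M}{T}\Big(r+t\sum_{k=r}^{t-1}G(k)+\int_0^{2T}\rho(s)\,ds\Big).
\]
For $r=t$ the bound holds for every $\Q\in\S$.
\end{theorem}

\begin{proof}
Let $Z_0\sim\mu$. Let $\F_s$ be generated by $Z$ up to time $s$ and by an independent sequence of uniform variables that supplies the randomness of the plan. We may realize the adaptive process as $X_k=Z_{S_k}$, where $S_k=\Gamma_1+\dots+\Gamma_k\le k$ is a stopping time. Put
\[
\sigma=S_r+(t-r)\Gamma_r,\qquad\Delta=t\sum_{k=r}^{t-1}G(k),\qquad J=[\sigma-\Delta,\sigma+\Delta+T].
\]
The interval $J$ is $\F_r$-measurable. Since $|S_t-\sigma|\le\Delta$, we have $[S_t,S_t+T]\subseteq J\cap[0,2T]$. When $r=t$, this uses no restriction on the plan.

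Let $\nu=T^{-1}\int_0^T\A^{(t)}_\Q(\mu)\P_s\,ds$. This law is at least as close to $\pi$ as $\A^{(t)}_\Q(\mu)$ is. The law of each $Z_s$ is at most $M\pi$, so for a Borel set $B$,
\[
T\nu(B)=\E\int_{S_t}^{S_t+T}\one_B(Z_s)\,ds
\le Mr\,\pi(B)+\int_0^{2T}\Prob(r+s\in J,\ Z_{r+s}\in B)\,ds.
\]
Let $g_s$ be a jointly measurable density of $\Prob(r+s\in J,\ Z_r\in\cdot)$, chosen so that $0\le g_s\le\P_ru_0\le M$ everywhere. Then $\int_0^\infty\pi(g_s)\,ds\le T+2\Delta$. By the Markov property at time $r$ and reversibility, the last probability in the display is $\int_B\P_sg_s\,d\pi$. Hence
\begin{equation}
T\nu(B)\le\int_B\Big(Mr+\E_y\int_0^{2T}g_s(Z_s)\,ds\Big)\pi(dy).
\label{eq:reversed}
\end{equation}

We split the inner integral at $\tau$. Since $u_0$ vanishes outside $C$,
\[
\E_y\int_0^\tau g_s(Z_s)\,ds\le\E_y\int_0^\tau\P_ru_0(Z_s)\,ds=\E_y\int_0^\tau u_0(Z_{s+r})\,ds\le Mr.
\]
For $s\ge\tau$ we have $\P_{s-\tau}g_s(Z_\tau)\le\pi(g_s)+M\rho(s-\tau)$, because $Z_\tau\in C$. By the strong Markov property, the part of the integral after $\tau$ contributes at most
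\[
\Prob_y(\tau\le2T)\Big(T+2\Delta+M\int_0^{2T}\rho(s)\,ds\Big).
\]
Substituting both bounds into \eqref{eq:reversed} gives
\[
\pi(B)-\nu(B)\ge\int_B\Big[\Prob_y(\tau>2T)-\frac1T\Big(2Mr+2\Delta+M\int_0^{2T}\rho(s)\,ds\Big)\Big]\pi(dy).
\]
By \eqref{eq:hit} and $\rho(2T)\le T^{-1}\int_0^{2T}\rho(s)\,ds$, the integrand is at least $\delta_{4T}(y)-\eta$. Take $B=\{\delta_{4T}>\eta\}$.
\end{proof}

\section{Matching upper bounds}
\label{sec:upper}

From now on we write
\[
G(t)=\e(t)/t,\qquad\e:\{1,2,\dots\}\to(0,1]\text{ non-increasing}.
\]
We call $G$ \emph{regular} if $\inf_t\e(2t)/\e(t)>0$. Examples are $t^{-\alpha}$ with $\alpha\ge1$, and $1/(t\log(et))$. The following plan tosses one state-dependent coin at each power of two. The coin decides whether the process slows down slightly until the next power of two.

\begin{theorem}
\label{thm:upper}
Suppose $\mu\le M\pi$, and put $\eta(t)=\e(t)/(24M)$. For all $t\ge4$,
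\begin{equation}
D_G(t)\le3M\,\Psi_{\eta(t)}(t/16).
\label{eq:horizon}
\end{equation}
There is also a single plan $\Q\in\S_G$ such that for all $t\ge4$,
\begin{equation}
\tv{\A^{(t)}_\Q(\mu)-\pi}\le\frac{65M}{\e(2t)}\,\Psi_{\eta(2t)}(t/16).
\label{eq:anytime}
\end{equation}
All the plans used satisfy $3/4\le\Gamma_t\le1$.
\end{theorem}

Together with Theorem~\ref{thm:lower}, this gives the main result.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:start} hold.
\begin{enumerate}
\item Fix $c\in(0,1]$. There is a constant $K$ such that for all $t\ge4$,
\[
K^{-1}\pi(\tmix>Kt)\le D(t)\le K\,\pi(\tmix>t/K).
\]
A single plan in $\S_G$ with $G(t)=c/t$ satisfies the upper bound for all $t\ge4$.
\item Suppose also that $\rho(s)=O(s^{-a})$ for some $a>0$, and let $G$ be regular. There is a constant $K$ such that for all $t\ge4$,
\[
K^{-1}\Psi_{tG(t)/4}(Kt)\le D_G(t)\le K\,\Psi_{tG(t)/4}(t/K).
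\]
A single plan in $\S_G$ satisfies the upper bound, divided by $tG(t)$, for all $t\ge4$.
\end{enumerate}
\end{theorem}

By the first part, some plan converges geometrically if and only if $\pi(e^{\theta\tmix})<\infty$ for some $\theta>0$. The theorem is unchanged if $\Y$ is replaced by $[3/4,1]$, so the acceleration does not come from degenerate kernels.

\begin{example}
(Drift conditions) Suppose $V\ge1$ and $PV\le V-\phi(V)$ outside $C$, with $\phi$ positive and concave. Let $H(v)=\int_1^vdw/\phi(w)$. Concavity of $H$ gives $PH(V)\le H(V)-1$ outside $C$, and hence $\E_y\tau\le H(V(y))$. By \eqref{eq:hit}, $\pi(\tmix>2s)\le\pi(H(V)>s/8)$ once $\rho(s)\le1/8$. So a plan with $G(t)=1/t$ has error at most
\[
K\,\pi\big(V>H^{-1}(t/K)\big)
\]
for large $t$. When $\pi(V)<\infty$, Markov's inequality turns this into a rate of the form $1/H^{-1}$ used in \cite{br}. The tail probability itself can be much smaller.
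\end{example}

The proof of Theorem~\ref{thm:upper} rests on the effect of one coin. A part $\varphi$ of the current density $u$ is held back while the rest runs for an additional time $b$.

\begin{lemma}
\label{lem:one}
Let $s,b>0$, let $k$ be an integer with $kb\ge s$, and let $0<\eta\le1/(8kM)$. Suppose $u=\P_su'$, where $u'\le M$ is a probability density. Then there is a Borel function $0\le\varphi\le u$ such that $v=\P_b(u-\varphi)+\varphi$ is a probability density and
\begin{gather}
v\le M,\qquad\norm{v-1}_1\le5M\Psi_\eta(s),\label{eq:one1}\\
\norm{\varphi-\pi(\varphi)}_1\le2k\big(\norm{u-1}_1+\norm{v-1}_1\big)+2\Psi_\eta(s).\label{eq:one2}
\end{gather}
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_\eta(s)$ and $v[\varphi]=\P_bu+(I-\P_b)\varphi$. If $\pi(f)=0$ and $|f|\le c\,\delta_s$, then there is a decomposition
\begin{equation}
f=\zeta+e,\qquad\pi(\zeta)=0,\quad\norm{\zeta}_\infty\le c\eta,\quad\norm{e}_1\le2c\Psi.
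\label{eq:clip}
\end{equation}
To see this, truncate $f$ at $\pm c\eta$, which changes it by at most $c\Psi$ in $L^1$. Then scale down whichever of the positive and negative parts has the larger integral, until the mean is zero. This costs at most $c\Psi$ more.

Since $|\P_bu-1|\le M\delta_s$, we can use \eqref{eq:clip} to write $\P_bu-1=\zeta_0+e_0$, with $\norm{\zeta_0}_\infty\le M\eta$ and $\norm{e_0}_1\le2M\Psi$. Since $|\P_{kb}\zeta_i|\le2\norm{\zeta_i}_\infty\delta_s$, we can continue recursively:
\[
\P_{kb}\zeta_i=\zeta_{i+1}+e_{i+1},\qquad
\norm{\zeta_{i+1}}_\infty\le2\eta\norm{\zeta_i}_\infty,\qquad
\norm{e_{i+1}}_1\le4\norm{\zeta_i}_\infty\Psi.
\]
Thus $\sum_i\norm{\zeta_i}_\infty\le2M\eta\le1/(4k)$ and $\sum_{i\ge1}\norm{e_i}_1\le\Psi$. The function $\psi=\sum_{l=0}^{k-1}\P_{lb}\sum_{i\ge0}\zeta_i$ satisfies $|\psi|\le1/4$ and
\[
(I-\P_b)\psi=(I-\P_{kb})\sum_{i\ge0}\zeta_i=\zeta_0-\sum_{i\ge1}e_i.
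\]
It follows that $v[1/4-\psi]-1=\sum_{i\ge0}e_i$. Let $\varphi_0=(1/4-\psi)\wedge u$, so that $0\le\varphi_0\le u\wedge\frac12$. This truncation changes $1/4-\psi$ in $L^1$ by at most
\[
\int(1/2-u)_+\,d\pi\le\int(M\delta_s-1/2)_+\,d\pi\le M\Psi.
\]
Therefore $\norm{v[\varphi_0]-1}_1\le2M\Psi+\Psi+2M\Psi\le5M\Psi$.

To obtain $v\le M$, we release held mass wherever there is an excess. Put $d_i=\varphi_i\wedge(v[\varphi_i]-1)_+$ and $\varphi_{i+1}=\varphi_i-d_i$. Then $v[\varphi_{i+1}]=v[\varphi_i]-d_i+\P_bd_i$. Subtracting $d_i$ lowers the $L^1$ distance to $1$ by exactly $\norm{d_i}_1$, and adding $\P_bd_i$ raises it by at most that amount. The $\varphi_i$ decrease to a limit $\varphi$. By bounded convergence, $v=v[\varphi]$ satisfies $\norm{v-1}_1\le5M\Psi$ and $\varphi\wedge(v-1)_+=0$. So at each point either $v\le1$, or $\varphi=0$ and $v=\P_b(u-\varphi)\le M$. This proves \eqref{eq:one1}.

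Finally let $f=\varphi-\pi(\varphi)$, so that $|f|\le1/2$ and $(I-\P_b)f=v-\P_bu$. Telescoping gives $\norm{f-\P_{kb}f}_1\le k(\norm{u-1}_1+\norm{v-1}_1)$. By reversibility,
\[
\norm{\P_{kb}f}_1=\sup_{|g|\le1}\int f\,\big(\P_{kb}g-\pi(g)\big)\,d\pi\le2\int|f|\,\delta_s\,d\pi\le2\eta\norm{f}_1+\Psi.
\]
Adding the two bounds and using $2\eta\le1/2$ proves \eqref{eq:one2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u_t$ denote the density of $X_t$, and set $\Gamma_1=\Gamma_2=1$. We maintain the following property for $n=2,4,8,\dots$: we have $\Gamma_n=1$, and $u_n=\P_{n/4}u'$ for some probability density $u'\le M$. It holds for $n=2$.

Given the property at $n$, apply Lemma~\ref{lem:one} to $u_n$ with
\[
s=n/4,\qquad b=\e(2n)n/8,\qquad k=\lceil2/\e(2n)\rceil\le3/\e(2n),\qquad\eta=\eta(2n).
\]
With probability $\varphi(X_n)/u_n(X_n)$, where $0/0=0$, the plan sets
\[
\Gamma_{n+i}=1-G(2n)\,\big(i\wedge(n-i)\big),\qquad1\le i\le n.
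\]
Otherwise it sets $\Gamma_{n+i}=1$ for these $i$. The outcome of the coin can be read from $\Gamma_{n+1}$, so this is an adaptation plan. It lies in $\S_G$ because $G$ is decreasing. Also $\Gamma_{n+i}\ge3/4$ and $\Gamma_{2n}=1$.

Let $b_i$ be the running time lost in the first $i$ iterations of the slow schedule. Then $b_n=G(2n)n^2/4=b$, and
\begin{equation}
u_{n+i}=\P_i(u_n-\varphi)+\P_{i-b_i}\varphi.
\label{eq:epoch}
\end{equation}
In particular $u_{2n}=\P_{n-b}v$. Since $n-b\ge n/2$ and $v\le M$, the property holds at $2n$, and
\begin{equation}
\norm{u_{2n}-1}_1\le5M\Psi_{\eta(2n)}(n/4).
\label{eq:dyadic}
\end{equation}
For \eqref{eq:horizon}, follow this plan up to the largest power of two not exceeding $t$, and use $\Gamma=1$ afterwards. The remaining iterations cannot increase the error.

For \eqref{eq:anytime}, let $n\le t<2n$ with $n\ge4$ a power of two, and put $\Psi=\Psi_{\eta(2n)}(n/8)$. By \eqref{eq:dyadic} and \eqref{eq:one1}, both $\norm{u_n-1}_1$ and $\norm{v-1}_1$ are at most $5M\Psi$. Now \eqref{eq:epoch} and \eqref{eq:one2} give
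\[
\norm{u_t-1}_1\le\norm{u_n-1}_1+2\norm{\varphi-\pi(\varphi)}_1\le(5M+40kM+4)\Psi\le\frac{129M}{\e(2n)}\Psi.
\]
Total variation is half of this norm, and $\e(2n)\ge\e(2t)$ and $n/8\ge t/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For regular $G$, choose $j$ such that $2^{-j-1}\e(t)\le\eta(2t)$ for all $t$. Lemma~\ref{lem:iterate} in the appendix gives
\[
\Psi_{\eta(t)}(t/16)\le\Psi_{\eta(2t)}(t/16)\le4\Psi_{\e(t)/4}\big(t/(16j)\big).
\]
With Theorem~\ref{thm:upper}, this proves the upper bounds in part 2. For part 1 take $\e\equiv c$ and $2^{-j-1}\le c/(24M)$. The same lemma gives $\Psi_{c/(24M)}(t/16)\le4\pi(\tmix>t/(16j))$, and \eqref{eq:anytime} applies.

For the lower bound in part 1, use Theorem~\ref{thm:lower} with $r=t$ and $T=Nt$. Since $\rho$ decreases to $0$, a large fixed $N$ makes $\eta\le1/4$ for all $t$. By Lemma~\ref{lem:iterate}, $D(t)\ge\Psi_{1/4}(4Nt)\ge\pi(\tmix>8Nt)/32$.

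For the lower bound in part 2 we may assume $a<1$. Regularity provides $\alpha\ge1$ and $K_1$ with $\e(k)\le K_1(t/k)^\alpha\e(t)$ for $1\le k\le t$. The case $k=1$ shows that $1/t=O(\e(t)^{1/\alpha})$. Choose $r=\lceil t\,\e(t)^{1/(\alpha+1)}\rceil$. Then
\[
\sum_{k=r}^{t-1}G(k)\le2K_1\e(t)(t/r)^\alpha\le2K_1\e(t)^{1/(\alpha+1)}.
\]
Put $T=Nt$ and $\theta=a/(\alpha+1)$. The number $\eta$ in Theorem~\ref{thm:lower} is then at most $K_2N^{-a}\e(t)^\theta$, with $K_2$ independent of $t$ and $N\ge1$. Fix $N$ so that this is at most $\e(t)^\theta/4$. Lemma~\ref{lem:iterate} with $j=\lceil1/\theta\rceil$ gives
\[
D_G(t)\ge\Psi_{\e(t)^\theta/4}(4Nt)\ge\tfrac14\Psi_{\e(t)/4}(4jNt).\qedhere
\]
\end{proof}

If the process may pause and the adaptation need not diminish, no constant factor is lost in the time. We need this in Section~\ref{sec:rwm}.

\begin{theorem}
\label{thm:sharp}
Let $P$ be reversible, $\pi$-irreducible and aperiodic. Suppose $PV\le V-1+L\one_C$, where $L<\infty$, the set $C$ is small, and $V:\X\to[0,\infty)$ is bounded on $C$ with $\pi(V)<\infty$. Let $\mu$ have a density $u\le M(\one_C+P\one_C)$. Then there are a plan $\Q$ for the family $\{I,P\}$ and a constant $c$, depending on $\mu$ only through $M$, such that for all $t$,
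\[
\tv{\A^{(t)}_\Q(\mu)-\pi}\le\pi(V>t-c).
\]
\end{theorem}

\begin{proof}
Under these hypotheses, \cite[Theorem 14.0.1]{mt} gives a constant $B$ such that $\sum_{k\ge0}\tv{P^k(x,\cdot)-\pi}\le B(V(x)+1)$ for all $x$. So the functions $h_n=\sum_{k<n}(1-P^ku)$ satisfy $|h_n|\le2MB(V+1)$ and converge to a solution of $h-Ph=1-u$. Let $(Y_k)$ be the $P$-chain and $\tau=\inf\{k\ge0:Y_k\in C\}$. Then
\[
h_n(y)=\E_y[\tau\wedge n]-\E_y\sum_{k<\tau\wedge n}u(Y_k)+\E_y[h_{n-\tau}(Y_\tau);\tau<n].
\]
The first expectation lies in $[0,V(y)]$ by the drift condition. The second is nonnegative and at most $M\E_y\sum_{k<\tau}\one_C(Y_{k+1})\le M$. The third is bounded uniformly in $y$ and $n$. After adding a constant to $h$, we therefore have $0\le h\le V+c$.

Define
\[
g_t=(t-h)_+,\qquad v_t=g_{t+1}-g_t\ge0,\qquad u_t=u+Pg_t-g_t.
\]
Since $t+1-h=u+t-Ph$, Jensen's inequality gives
\[
u_t-v_t=u+Pg_t-g_{t+1}\ge u+(t-Ph)_+-(u+t-Ph)_+\ge0.
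\]
At iteration $t+1$, let the plan use $P$ with probability $v_t(X_t)/u_t(X_t)$ and $I$ otherwise. We have $u_0=u$ and $u_t-v_t+Pv_t=u_{t+1}$, so $X_t$ has density $u_t$. On $\{h\le t\}$ we have $u_t\ge v_t=1$. Hence the error $\int(1-u_t)_+\,d\pi$ is at most $\pi(h>t)$.
\end{proof}

\section{Example: Metropolis--Hastings independence sampler}
\label{sec:imh}

Let $\pi$ be non-atomic, let $q$ be a proposal distribution equivalent to $\pi$, and put $w=d\pi/dq$. Let $P$ propose $y\sim q$ and accept it with probability $1\wedge(w(y)/w(x))$. We use the family \eqref{eq:family}, so the proposal is never changed. The plan controls only how often proposals are made.

\begin{proposition}
\label{prop:imh}
Suppose $-\log\pi(w>r)\asymp r^\beta$ for some $\beta>0$. Let $\mu$ have a bounded density supported in $C=\{w\le r_0\}$ for some $r_0$. Then, for every regular $G$,
\begin{gather*}
-\log\tv{\mu\P_t-\pi}\asymp t^{\beta/(1+\beta)},\qquad-\log D(t)\asymp t^\beta,\\
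-\log D_G(t)\asymp\Big(\frac{t}{\log(2/(tG(t)))}\Big)^\beta.
\end{gather*}
The last order is attained by a single plan in $\S_G$.
\end{proposition}

\begin{proof}
The process $Z$ jumps from $x$ into $dy$ at rate $\pi(dy)/(w(x)\vee w(y))$. Its total jump rate is at most $1/w(x)$, and $\pi$ has no atoms, so
\begin{equation}
\delta_s(x)\ge e^{-s/w(x)}.
\label{eq:imhlow}
\end{equation}
For an upper bound we use the standard coupling \cite{ct}. Run $Z$ from $x$ and a stationary copy with the same clock, proposals and uniform variables. Suppose $w(x)\le r$ and $\pi(w>r)\le1/2$. Proposals $y$ with $w(y)\le r$ and uniform variable at most $w(y)/r$ arrive at rate $\pi(w\le r)/r$. They are accepted from every state of weight at most $r$. Proposals of weight above $r$ arrive at rate at most $\pi(w>r)/r$. The copies have met by time $s$ if the stationary copy starts with weight at most $r$, and a proposal of the first kind arrives before time $s$ and before any of the second kind. Hence
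\begin{equation}
\delta_s(x)\le2\pi(w>r)+e^{-s/(2r)}.
\label{eq:imhup}
\end{equation}
Taking $r=s^{1/(1+\beta)}$ gives $\tv{\mu\P_s-\pi}\le\rho(s)\le\exp(-cs^{\beta/(1+\beta)})$ for some $c>0$ and all large $s$. In particular, both parts of Theorem~\ref{thm:main} apply.

For the reverse bound on the fixed chain, let $B=\{w>r\}$ with $r>r_0$. Jumps into $dy$ occur at rate at most $\pi(dy)/w(y)$, and a state $y\in B$ is left at rate at least $(1-\pi(B))/w(y)$. Decomposing at the last jump shows that the density of $\mu\P_s$ at $y\in B$ is at most
\[
\frac1{w(y)}\int_0^se^{-(1-\pi(B))v/w(y)}\,dv\le\frac{1-e^{-s/r}}{1-\pi(B)}.
\]
So $\tv{\mu\P_s-\pi}\ge\pi(B)(e^{-s/r}-\pi(B))$. Take $r=Ns^{1/(1+\beta)}$, with $N$ so large that $\pi(B)\le e^{-s/r}/2$ for large $s$. This proves the first assertion.

Now put $\e=tG(t)$ and $\ell=\log(2/\e)$. Regularity gives $\ell=O(\log t)$. If $s\asymp t$ and $t$ is large, then
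\[
\frac\e4\,\pi(w>s/\ell)\le\Psi_{\e/4}(s)\le\pi\big(w>s/(6\ell)\big).
\]
The first inequality follows from \eqref{eq:imhlow}. The second follows from \eqref{eq:imhup} with $r=s/(6\ell)$, where each term is at most $\e/8$. Factors that are polynomial in $t$ do not affect the stated orders. So Theorem~\ref{thm:main} gives the remaining assertions, using Lemma~\ref{lem:iterate} and $\e=1$ for $D(t)$.
\end{proof}

For a concrete case, take $\pi(dx)=xe^{-x}dx$ and $q(dx)=e^{-x}dx$ on $(0,\infty)$. Then $w(x)=x$ and $\beta=1$, and the rates are those in Table~\ref{tab:imh}. Among regular $G$, geometric convergence is possible exactly when $tG(t)$ stays bounded away from zero. Every polynomial rate of adaptation still improves the exponent from $\sqrt t$ to $t/\log t$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
Permitted adaptation & Order of $-\log(\text{optimal error})$\\
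\hline
fixed step size & $\sqrt t$\\
$G(t)=t^{-\alpha}$, $\alpha>1$ & $t/\log t$\\
$G(t)=1/(t\log(et))$ & $t/\log\log t$\\
$G(t)=c/t$ & $t$\\
unrestricted & $t$\\
\hline
\end{tabular}
\caption{Optimal rates for a Gamma$(2,1)$ target with a standard exponential proposal. Each entry is both an upper and a lower bound.}
\label{tab:imh}
\end{table}

\section{Example: adaptive random-walk Metropolis}
\label{sec:rwm}

Let $\pi(dx)\propto e^{-U(x)}dx$ on $\R^d$, where $U$ is continuous and $U(x)=|x|^m$ outside a ball, with $m\in(0,1)$. Let $P_\gamma$ propose $x+z$ with $z\sim N(0,\gamma)$ and accept with probability $a(x,x+z)=1\wedge e^{U(x)-U(x+z)}$. The family is now $(P_\gamma)_{\gamma\in\Y}$, where $\Y$ consists of the symmetric matrices with $0<\gamma\le\lambda I$. Put
\[
p=\frac{m}{2-m},\qquad\kappa=\frac{\lambda m(2-m)}2.
\]
For covariances that are also bounded below, \cite[Section 6]{br} proves a lower bound $\exp(-ct^p)$ with an unspecified $c$. Upper bounds with the same power of $t$ are known for fixed kernels with compactly supported proposals \cite{dfms}. Whether adaptation helps is therefore a question about the constant.

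\begin{proposition}
\label{prop:rwm}
Uniformly for initial points $x_0$ in compact sets,
\begin{equation}
\lim_{t\to\infty}t^{-p}\log\inf_{\Q\in\S}\tv{\A^{(t)}_\Q(x_0)-\pi}=-\kappa^p.
\label{eq:rwmopt}
\end{equation}
The same limit holds for the Wasserstein distance with cost $|x-y|\wedge1$. In contrast, for every fixed $\gamma\in\Y$ and every ball $C$,
\begin{equation}
\limsup_{t\to\infty}t^{-p}\log\sup_{x_0\in C}\tv{P_\gamma^t(x_0,\cdot)-\pi}\ge-\frac{1+p}{4^p}\,\kappa^p>-\kappa^p.
\label{eq:rwmfixed}
\end{equation}
\end{proposition}

We first record a drift expansion of the kind used in \cite{fm,br}.

\begin{lemma}
\label{lem:drift}
As $|x|\to\infty$, uniformly in $\gamma\in\Y$ and $g\in\R^d$,
\[
\E\big[(g\cdot z)\,a(x,x+z)\big]=-\tfrac12g^T\gamma\nabla U(x)+O(|g|\,|x|^{2m-2}).
\]
\end{lemma}

\begin{proof}
For large $|x|$ and all $z$, we have $a(x,x+z)=1-(\nabla U(x)\cdot z)_++O(|x|^{2m-2}|z|^2)$. For $|z|\le|x|/2$ this is Taylor's theorem. For $|z|>|x|/2$ it holds because $|x|^{m-1}|z|\ge1$. By symmetry of $z$, $\E[(g\cdot z)(\nabla U\cdot z)_+]=\frac12g^T\gamma\nabla U$.
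\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rwm}]
We use throughout that $\log\pi(|x|\ge R)=-(1+o(1))R^m$.

\emph{Lower bound in \eqref{eq:rwmopt}.} We compare tails as in \cite{hairer,br}, with a Lyapunov function that depends on the horizon. Fix $\kappa'>\kappa$ and put $R=(\kappa't)^{1/(2-m)}$. For $\theta>0$, choose a smooth function $\Phi$ on $[0,\infty)$ such that $\Phi(0)=0$, $\Phi'$ has compact support in $(0,1)$, and
\[
0\le\Phi'(s)\le ms^{m-1}+\theta s^{1-m},\qquad\Phi(1)\ge1+\frac\theta{2-m}-\theta^2.
\]
Let $W(x)=\exp(R^m\Phi(|x|/R))$. Uniformly in $x$, the gradient $g$ of $\log W$ is $O(R^{m-1})$ and its Hessian is $O(R^{m-2})$. So, uniformly in $x$ and $z$,
\[
W(x+z)/W(x)-1=g\cdot z+\tfrac12(g\cdot z)^2+o(R^{2m-2})e^{|z|}.
\]
The vector $g$ vanishes unless $|x|\asymp R$. There, both $g$ and $\nabla U$ are multiples of $x$, and $\Phi'(s)(\Phi'(s)-ms^{m-1})\le\theta(m+\theta)$. Lemma~\ref{lem:drift} now gives, uniformly in $x$ and $\gamma$,
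\[
\frac{P_\gamma W(x)}{W(x)}-1\le\tfrac12g^T\gamma(g-\nabla U)+o(R^{2m-2})
\le\Big(\frac{\lambda\theta(m+\theta)}2+o(1)\Big)R^{2m-2},
\]
where the quadratic term is read as zero when $g=0$. For large $t$ we have $W(x_0)=1$. Iterate this bound, use $tR^{2m-2}=R^m/\kappa'$, and apply Markov's inequality. Uniformly over plans,
\[
\log\Prob(|X_t|\ge R)\le-R^m\Big[1+\frac{\theta}{2-m}\Big(1-\frac\kappa{\kappa'}\Big)-\theta^2\Big(1+\frac\lambda{2\kappa'}\Big)+o(1)\Big].
\]
For small $\theta$, the limit of the bracket exceeds $1$. Both distances are therefore at least
\[
\pi(|x|\ge R+1)-\Prob(|X_t|\ge R)=\exp\big(-(1+o(1))(\kappa't)^p\big).
\]
Now let $\kappa'\downarrow\kappa$.

\emph{Upper bound in \eqref{eq:rwmopt}.} It suffices to treat total variation, which is the larger distance. Let $P=P_{\lambda I}$. The target and proposal densities are positive and continuous, so $P$ is irreducible and aperiodic and compact sets are small \cite[Theorem 2.2]{rt}. For $V_0(x)=|x|^{2-m}$ we have
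\[
V_0(x+z)-V_0(x)=(2-m)|x|^{-m}x\cdot z+O(|x|^{-m}|z|^2).
\]
Lemma~\ref{lem:drift} gives $PV_0-V_0\to-\kappa$ as $|x|\to\infty$. Hence, for $0<\kappa'<\kappa$, the function $V=V_0/\kappa'$ satisfies the hypotheses of Theorem~\ref{thm:sharp} with a large closed ball $C$. We take $C$ to contain the unit ball around $x_0$.

Run $P$ until its first acceptance, at a geometric time $N$. The state $X_N$ is independent of $N$. If $q$ is the Lebesgue density of the increment, then the density $u(y)$ of $X_N$ with respect to $\pi$ is at most a constant times $q(y-x_0)$. Proposals into the unit ball around $x_0$ are accepted with probability bounded below, and $q(z+h)+q(z-h)\ge2e^{-1/(2\lambda)}q(z)$ for $|h|\le1$. Thus $u\le MP\one_C$ for some $M$. From time $N$ on, follow the plan of Theorem~\ref{thm:sharp}. For any $\theta\in(0,1)$, the error at time $t$ is at most
\[
\Prob(N>\theta t)+\pi\big(V>(1-\theta)t-c\big)=\exp\big(-(1+o(1))((1-\theta)\kappa't)^p\big).
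\]
All constants are uniform for $x_0$ in a compact set.

This plan uses the identity kernel, which is not in the family. Replace it by $P_{\sigma I}$, keeping the same selection probabilities. By telescoping, the law at time $t$ changes by at most $\sum_{j<t}\tv{\nu_jP_{\sigma I}-\nu_j}$, where $\nu_j=(u_j-v_j)\pi$ in the notation of Theorem~\ref{thm:sharp}. Each term tends to $0$ as $\sigma\downarrow0$, because translation is continuous in $L^1(dx)$ and the rejection probability tends to $0$ pointwise. So the bound holds for the infimum over $\S$. Let $\theta\downarrow0$ and $\kappa'\uparrow\kappa$.

\emph{Proof of \eqref{eq:rwmfixed}.} Let $\tau$ be the hitting time of $C$ by the $P_\gamma$-chain. Let $t$ be even and $R=(\kappa t/4)^{1/(2-m)}$. Fix $\theta>0$ and a smooth nonzero function $0\le\chi\le1$ supported in $\{1\le|x|\le1+\theta\}$. Put $f(x)=e^{U(x)/2}\chi(x/R)$. For large $t$, $f$ vanishes on $C$ and $\norm f_2\ge1$. For $y=x+z$,
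\[
|f(y)-f(x)|\,e^{-(U(x)\vee U(y))/2}\le|\chi(y/R)-\chi(x/R)|+\tfrac12\chi(x/R)\,|U(y)-U(x)|.
\]
Take $L^2$ norms with respect to $dx$ and the law of $z$, and divide by the $L^2(dx)$ norm of $\chi(\cdot/R)$. The square of the left side becomes $2\langle f,(I-P_\gamma)f\rangle/\norm f_2^2$. The first term on the right becomes $O(1/R)$, and the second is at most $(\sqrt\lambda\,m/2+o(1))R^{m-1}$. Therefore
\[
\langle f,P_\gamma f\rangle\ge(1-\xi)\norm f_2^2,\qquad\xi=\big(\lambda m^2/8+o(1)\big)R^{2m-2}.
\]
The kernel $\bar P$ obtained by killing $P_\gamma$ on $C$ is self-adjoint, and $\langle f,\bar Pf\rangle=\langle f,P_\gamma f\rangle$. Jensen's inequality for its spectral measure gives
\[
\norm f_\infty^2\,\Prob_\pi(\tau>t)\ge\langle f,\bar P^tf\rangle\ge(1-\xi)^t\norm f_2^2.
\]
Here $\log\norm f_\infty^2\le(1+\theta)^mR^m$, $t\xi=(p+o(1))R^m$ and $R^m=(\kappa t/4)^p$. Letting $\theta\downarrow0$, we obtain
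\[
\limsup_{t\to\infty}t^{-p}\log\Prob_\pi(\tau>t)\ge-(1+p)4^{-p}\kappa^p.
\]
Lemma~\ref{lem:return} transfers this to total variation. Finally, $1+p\le e^p<4^p$.
\end{proof}

\section{Final discussion}
\label{sec:final}

Adaptation can improve the rate of convergence even when the best parameter is known. A plan that delays the process in under-represented regions can cancel relative errors of size up to $tG(t)$, and Theorem~\ref{thm:main} shows that this describes the optimal rate for the family \eqref{eq:family}. The best fixed kernel therefore does not give a lower bound for adaptive MCMC, even when the adaptation diminishes like an arbitrarily high power of $t$.

The results have several limits. Our plans depend on the marginal densities of the process, so they determine the infimum over plans but are not practical algorithms. They concern the law of $X_t$ and make no claim about ergodic averages. Theorems~\ref{thm:lower} and~\ref{thm:upper} remain valid when $G$ decays faster than every power, but we have not matched them in that range. In Proposition~\ref{prop:rwm}, the lower bound also covers covariances bounded away from zero, as in \cite{br}. The upper bound uses arbitrarily small covariances and plans that depend on the horizon and need not diminish. We do not know whether the constant $\kappa^p$ can be reached with a positive floor on the covariance.

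\appendix
\section*{Supporting technical results}

The first lemma lowers the level $\eta$ at the price of a constant factor in time.

\begin{lemma}
\label{lem:iterate}
For $\eta\in(0,1/4]$, $s\ge0$ and integers $j\ge1$,
\[
\Psi_{(2\eta)^j/2}(js)\le4\Psi_\eta(s),\qquad
\tfrac1{32}\,\pi(\tmix>2s)\le\Psi_{1/4}(s)\le\pi(\tmix>s).
\]
\end{lemma}

\begin{proof}
We have
\[
\P_{s'+s}(x,\cdot)-\pi=\int\big(\P_{s'}(x,dy)-\pi(dy)\big)\big(\P_s(y,\cdot)-\pi\big).
\]
With $f=(\delta_s-\eta)_+$, this gives $\delta_{s'+s}\le2\eta\,\delta_{s'}+\P_{s'}f+\pi(f)$. Hence
\[
\Psi_{2\eta\eta'}(s'+s)\le\tfrac12\Psi_{\eta'}(s')+2\Psi_\eta(s)
\]
for all $\eta'\ge0$, and the first claim follows by induction on $j$. Since $\delta_s(x)$ is continuous and non-increasing in $s$, we have $\{\tmix>s\}=\{\delta_s>1/4\}$. So $\Psi_{1/4}(s)\le\pi(\tmix>s)$ and $\pi(\tmix>2s)\le8\Psi_{1/8}(2s)\le32\Psi_{1/4}(s)$.
\end{proof}

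The second lemma is a renewal estimate that preserves the constant in the exponent.

\begin{lemma}
\label{lem:return}
Let $P$ preserve $\pi$, let $\pi(C)>0$, and let $\tau\ge0$ be the hitting time of $C$ by the $P$-chain. Suppose $\rho_t=\sup_{x\in C}\tv{P^t(x,\cdot)-\pi}=O(e^{-ct^p})$ with $c>0$ and $p\in(0,1)$. Then $\Prob_\pi(\tau>t)=O(e^{-c't^p})$ for every $c'\in(0,c)$.
\end{lemma}

\begin{proof}
Let $N_t=\Prob_\pi(\tau>t)$ and $N_{-1}=1$. The stationary chain is in $C$ at time $t$ with probability $\pi(C)$. Decomposing this event at $\tau$ gives
\[
\pi(C)N_t\le\sum_{j=0}^t(N_{j-1}-N_j)\rho_{t-j}.
\]
Let $\omega_t=e^{c't^p}$. Then $\omega_t\le\omega_j\omega_{t-j}$, and $K=\sum_t\omega_t\rho_t/\pi(C)$ is finite. Multiply by $\omega_t$, sum over $t\le n$, and sum by parts:
\[
\sum_{t\le n}\omega_tN_t\le K\sum_{j\le n}\omega_j(N_{j-1}-N_j)\le K+K\sum_{j<n}(\omega_{j+1}-\omega_j)N_j.
\]
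Since $p<1$, we have $K(\omega_{j+1}-\omega_j)\le\omega_j/2$ for all but finitely many $j$. Absorbing those terms on the left shows that $\sum_t\omega_tN_t<\infty$.
\end{proof}

\end{document}
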